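# On Strong Consistency of a Two-Stage Recursive Newton-Raphson Type Algorithm under Symmetric Noise without Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust recursive identification of a linear stochastic regression is considered. The noise is conditionally symmetric, and at least a known fraction p > 1/2 of its conditional mass lies in a fixed but unknown bounded interval. Every symmetric i.i.d. sequence qualifies. A Newton-Raphson type algorithm with a bounded, odd, Lipschitz influence function is supplemented by a pilot recursion whose information matrix decreases after large residuals. For arbitrary predictable regressors, the sum of the squared fitting errors, each truncated at one, is almost surely at most of the order of the logarithm of the regressor energy. No noise moment, noise density or parameter bound is needed. Strong consistency follows under a truncated form of the Lai-Wei excitation condition. It holds, in particular, for nonexplosive ARX systems driven by mutually independent, nondegenerate i.i.d. input and symmetric noise with finite logarithmic moments.

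**Keywords:** Recursive identification, strong consistency, outliers, heavy tails, weak excitation, martingales.

## 1 Introduction

An outlier in a dynamic system does harm twice. It corrupts the current measurement, and it then returns in the following regression vectors. The usual protection, due to Huber [1], is to pass the prediction error through a bounded function. Kovačević, Kovačević and Đurović [2] built such a nonlinearity into a recursive Newton-Raphson algorithm and studied its strong consistency by martingale methods. Their theorem requires finite noise variance, regressors of polylogarithmic growth, and more excitation than Lai and Wei [3] need for least squares. It also requires a sector condition that no bounded nonlinearity satisfies. More recent robust recursions [4, 5] admit bounded nonlinearities, but they assume bounded regressors, a known compact parameter set, and knowledge of the noise density or of a noise moment.

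This paper removes these restrictions for conditionally symmetric noise that keeps a known fraction, exceeding one half, of its mass in a bounded interval. The algorithm of [2] is first shown to fail for bounded nonlinearities, so it has to be modified. A second recursion of the same computational order is therefore added. For the resulting scheme, a logarithmic error bound is proved with no growth or excitation assumption on the regressors. Under the growth assumption of [2], it yields consistency under weaker excitation and with a faster rate. The bound is then applied to ARX systems whose noise need not have a moment of any positive order.

## 2 Problem Formulation

Consider the ARX system

$$y_i=-\sum_{j=1}^{n}a_jy_{i-j}+\sum_{j=1}^{m}b_ju_{i-j}+\xi_i \tag{1}$$

with output $y_i$, input $u_i$ and noise $\xi_i$. It is a special case of the regression

$$y_i=Z_i^T\Theta+\xi_i,\qquad \Theta\in R^d,\quad i\ge1, \tag{2}$$

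with $Z_i^T=[-y_{i-1},\dots,-y_{i-n},u_{i-1},\dots,u_{i-m}]$ and $d=n+m$. For the general model (2), let $\{F_i\}$ be a filtration such that $\xi_i$ is $F_i$-measurable and $Z_i$ is $F_{i-1}$-measurable (predictable). This allows arbitrary causal feedback.

The size of the regressors is described by

$$L_i=\log\Big(3+\sum_{k\le i}\|Z_k\|^2\Big),\qquad \zeta_i=\max_{k\le i}\|Z_k\|,$$

and their excitation by

$$\lambda_i=\min_{\|v\|=1}\sum_{k\le i}(v^TZ_k)^2,\qquad \Lambda_i=\min_{\|v\|=1}\sum_{k\le i}\min\{1,(v^TZ_k)^2\}.$$

Thus $\lambda_i$ is the least eigenvalue of the information matrix, and $\Lambda_i$ is its truncated version. The two are of the same order when the regressors are bounded.

The task is to compute estimates $\hat\Theta_i$ recursively so that $\tilde\Theta_i=\hat\Theta_i-\Theta$ tends to zero with probability one (w.p.1). All initial values are deterministic. Constants in $O(\cdot)$ may depend on the sample path.

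## 3 Review of Robust Recursive Parameter Estimation

The algorithm of [2] is

$$\hat\Theta_i=\hat\Theta_{i-1}+\Gamma_iZ_i\,\psi(y_i-Z_i^T\hat\Theta_{i-1}),\qquad \Gamma_i^{-1}=\Gamma_{i-1}^{-1}+\alpha Z_iZ_i^T, \tag{3}$$

where $\alpha>0$ and $\psi$ is odd and grows at most linearly. Put $\phi(z)=E\,\psi(\xi_i+z)$. Theorem 2 of [2] concerns symmetric i.i.d. noise with finite variance. In the present notation, its conditions A6, A7 and A8 read

$$z\phi(z)\ge\tfrac{\alpha}{2}z^2\ \text{ for all }z,\qquad \|Z_i\|^2=O(L_i^{\delta}),\qquad L_i^{q}/\lambda_i\to0\ \text{ for some }q>1+\delta. \tag{4}$$

Its conclusion is strong consistency, with $\|\tilde\Theta_i\|^2=O(L_i^q/\lambda_i)$.

If $\psi$ is bounded, so is $\phi$, and the first condition in (4) fails. Its verification for Huber's function in [2] treats $\phi$ as linear, which is only a local approximation. The next statement shows that the difficulty lies in the algorithm itself.

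**Proposition 1** *Let $d=1$ and let $\psi$ be bounded. Suppose that either*

- *(a) $Z_i=\log^2(i+1)$, so that the last two conditions in (4) hold, or*
- *(b) $Z_i=y_{i-1}$, $|\Theta|<1$, and the noise is i.i.d. standard Cauchy.*

*Then, for the algorithm (3), $\Pr\{\hat\Theta_i\to\Theta\}$ tends to zero as $|\hat\Theta_0|\to\infty$.*

*Proof.* We have $|\hat\Theta_i-\hat\Theta_0|\le D\sup|\psi|$, where $D=\sum_k\Gamma_k|Z_k|$ does not depend on $\hat\Theta_0$. It suffices to show that $D<\infty$ w.p.1. In case (a), the terms are $O(1/(k\log^2k))$.

In case (b), stability and the Marcinkiewicz strong law give $\sum_{k\le i}|Z_k|=O(i^{5/4})$. Moreover, $\sum_{k\le i}Z_k^2\ge\frac12\max_{k<i}\xi_k^2$, and the probabilities $\Pr\{\max_{k<i}|\xi_k|\le i^{3/4}\}$ are summable. Hence $\Gamma_i=O(i^{-3/2})$, and the block $2^j\le k<2^{j+1}$ contributes $O(2^{-j/4})$ to $D$. ∎

The benchmark for weak excitation is the least-squares bound $\|\tilde\Theta_i\|^2=O(L_i/\lambda_i)$ of Lai and Wei [3], which assumes conditional noise moments of order above two. They also showed that least squares can be inconsistent when $\lambda_i$ is of the order of $L_i$.

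The closest robust result is that of Zheng and Guo [4], who build on [6]. They obtain the Lai-Wei rate for a least absolute deviation recursion, even with saturated sensors and with noise that only has median zero. They require bounded regressors, projection onto a known compact set, and a known conditional noise density. The one-pass Huber estimator of Wang et al. [5] requires bounded regressors, a parameter bound and a known bound on a moment of order above one. Li et al. [7] avoid projection for binary sensors, assuming Gaussian noise and bounded, persistently exciting regressors. Campbell [8] treats recursive M-estimates of heavy-tailed autoregressions under weak dependence conditions. Kim and Lavaei [9] analyze the off-line Huber estimator for stable, persistently excited systems with sub-Gaussian noise.

## 4 Two-Stage Recursive Stochastic Newton-Raphson Type Algorithm

In (3), each increase of $\Gamma_i^{-1}$ adds $\alpha(Z_i^T\tilde\Theta_{i-1})^2$ to the Lyapunov function $\tilde\Theta^T\Gamma^{-1}\tilde\Theta$. A bounded $\psi$ removes only an amount linear in $|Z_i^T\tilde\Theta_{i-1}|$. The first stage below restores the balance by subtracting information whenever the residual is large.

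Choose $p\in(1/2,1]$ and put

$$\mu=2p-1,\qquad \kappa=\frac{\mu}{8d},\qquad \eta=\frac{\mu\kappa}{64}.$$

The first stage generates a pilot estimate $x_i$. It starts from any $x_0$, any $P_0>0$, and $T_0=\rho_0=1$. At step $i$ it computes the scale

$$\rho_i=\max\Big\{\rho_{i-1},\frac{T_{i-1}}{L_{i-1}}\Big\},\qquad \sigma_i^2=\rho_i^2+\eta^{-1}Z_i^TP_{i-1}Z_i, \tag{5}$$

and the quantities

$$z_i=Z_i/\sigma_i,\qquad g_i=z_i^TP_{i-1}z_i,\qquad T_i=T_{i-1}+g_i,\qquad \nu_i=y_i-Z_i^Tx_{i-1}. \tag{6}$$

Let $\chi(t)=\max\{-1,\min\{1,t\}\}$. Let $w(t)=1$ for $|t|\le1$ and $w(t)=-1$ otherwise. With $\chi_i=\chi(\nu_i/\sigma_i)$ and $w_i=w(\nu_i/\sigma_i)$, the update is

$$x_i=x_{i-1}+\frac{P_{i-1}z_i\,\chi_i}{1+w_ig_i},\qquad P_i^{-1}=(1-\kappa g_i)\big(P_{i-1}^{-1}+w_iz_iz_i^T\big). \tag{7}$$

Since $0\le g_i<\eta\le1/512$, the matrix $P_i$ stays positive definite.

The second stage uses the weights $\omega_i=\rho_i^2/\sigma_i^2=1-g_i/\eta$. It starts from any $\hat\Theta_0$ and $\Gamma_0>0$:

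$$\Gamma_i^{-1}=\Gamma_{i-1}^{-1}+\alpha\omega_iZ_iZ_i^T, \tag{8}$$

$$\hat\Theta_i=\hat\Theta_{i-1}+\omega_i\Gamma_iZ_i\big[\psi(\nu_i)+\alpha Z_i^T(x_{i-1}-\hat\Theta_{i-1})\big]. \tag{9}$$

This is the Newton-Raphson step linearized at the pilot estimate. For $x_{i-1}=\hat\Theta_{i-1}$ and $\omega_i=1$ it reduces to (3). By the matrix inversion lemma, the scheme needs $O(d^2)$ operations per step and stores $O(d^2)$ numbers. When $\psi$ is bounded, the current output enters only through bounded functions.

**Remark 1** *Several ingredients have precedents. Scaling a Huber residual by the size of the regressor in the gain metric is used in [5]. A covariance that can grow after an outlying residual occurs in Masreliez's filter [10]. The factor $1-\kappa g_i$ is modelled on the dilation in the ellipsoid method, applied to learning from signs in [11]. Two-stage recursions appear in [4, 6], and the correction in (9) has the form used in [7]. Turning accurate predictions into a parameter estimate by regression is the idea of [12]. The elements that appear to be new are the pairing inequality (15) for signed weights, valid for every symmetric law at every scale, and the scale rule (5) that it makes possible.*

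## 5 Convergence Analysis

Three known martingale results are used. The first is a special case of the Robbins-Siegmund theorem [13].

**Lemma 1** *Let $U_i\ge0$ be adapted and let $A_i,B_i\ge0$ be predictable. If $E\{U_i|F_{i-1}\}\le U_{i-1}+A_i-B_i$ and $\sum A_i<\infty$ w.p.1, then $\sum B_i<\infty$ w.p.1.*

The second is Chow's convergence theorem [14, Theorem 2.17], followed by partial summation.

**Lemma 2** *Let $e_k$ be martingale differences and let $T_k\ge1$ be predictable and nondecreasing. Suppose that $\sum T_k^{-2}E\{e_k^2|F_{k-1}\}<\infty$ w.p.1. Then, w.p.1, $\sum_{k\le i}e_k$ is $O(T_i)$, and it is $o(T_i)$ on $\{T_i\to\infty\}$.*

The third is [3, Lemma 1], with $S_0$ represented by $d$ preliminary noise-free observations.

**Lemma 3** *Let $e_k$ be martingale differences with $\sup_kE\{|e_k|^\gamma|F_{k-1}\}<\infty$ w.p.1 for some $\gamma>2$. Let $X_k$ be predictable and $S_i=S_0+\sum_{k\le i}X_kX_k^T$, with $S_0>0$. Then, w.p.1,*

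$$\Big\|S_i^{-1/2}\sum_{k\le i}X_ke_k\Big\|^2=O\big(\log(3+\|S_i\|)\big).$$

The main result is the following.

**Theorem 1** *Let the algorithm (5)-(9) be applied to the model (2), with arbitrary predictable regressors and any $\alpha>0$. Assume that:*

- *B1 The conditional distribution of $\xi_i$ given $F_{i-1}$ is symmetric about zero.*
- *B2 There is a constant $H<\infty$, not necessarily known, with $\Pr\{|\xi_i|\le H\,|\,F_{i-1}\}\ge p$ for all $i$.*
- *B3 The function $\psi$ is odd and Lipschitz. It is bounded or, more generally, $\sup_iE\{|\psi(\xi_i)|^\gamma|F_{i-1}\}<\infty$ w.p.1 for some $\gamma>2$.*

*Then, w.p.1,*

$$\sum_{k\le i}\min\{1,(Z_k^T\tilde\Theta_i)^2\}=O(L_i), \tag{10}$$

$$\sum_{k\le i}\min\{1,(Z_k^T(x_{k-1}-\Theta))^2\}=O(L_i). \tag{11}$$

*Moreover, $\hat\Theta_i\to\Theta$ w.p.1 on each of the following events, at the rate indicated:*

$$\|\tilde\Theta_i\|^2=O(L_i/\Lambda_i)\quad\text{on }\{L_i/\Lambda_i\to0\}, \tag{12}$$

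$$\|\tilde\Theta_i\|^2=O(L_i/\lambda_i)\quad\text{on }\{(1+\zeta_i^2)L_i/\lambda_i\to0\}. \tag{13}$$

Appendix A contains the proof.

Conditions B1 and B2 hold for every symmetric i.i.d. sequence with $\xi_i$ independent of $F_{i-1}$, for instance with $p=3/4$. One fixed algorithm therefore serves all such laws, including those with atoms, with no mass near zero, or with no moments. The conditions also cover Huber's contaminated normal model with contamination degree below $1-p$, even if the symmetric contaminating law is chosen at each step from the past.

Condition B3 admits the functions of Huber, Hampel, Tukey and Andrews. No sector condition and no relation between $\psi$ and $\alpha$ remain.

The growth condition of [2] is not needed either. If it does hold, then $\zeta_i^2=O(L_i^\delta)$, and (13) applies as soon as $L_i^{1+\delta}/\lambda_i\to0$. The endpoint $q=1+\delta$ excluded in (4) is thus reached, and the rate improves from $L_i^q/\lambda_i$ to $L_i/\lambda_i$. For bounded regressors, (13) gives exactly the Lai-Wei condition and rate. For unbounded regressors, the conditions in (12) and (13) can be stronger than $L_i/\lambda_i\to0$, so Theorem 1 does not contain the least-squares theorem of [3] for noise with moments above two.

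**Remark 2** *Symmetry can be exchanged for a condition on the median. Replace B1 by*

$$t\,E\{\operatorname{sgn}(t-\xi_i)|F_{i-1}\}\ge c\min\{t^2,|t|\}\quad\text{for all }t,$$

*with a known $c\in(0,1]$. Theorem 1 then holds for the algorithm with $\chi=\operatorname{sgn}$, the values $\pm c$ for $w$, $\mu=c(2p-1)$ and $\psi=0$. This is verified at the end of Appendix A.*

Consistency is secured by the pilot, whereas $\psi$ and $\alpha$ determine the accuracy. In the regular case, the second stage attains the usual asymptotic covariance of an off-line M-estimate [1].

**Theorem 2** *Let the $\xi_i$ be identically distributed, symmetric and independent of $F_{i-1}$. Let $\psi$ be odd, bounded and Lipschitz, with $|\phi(z)-\alpha z|\le Cz^2$ for all $z$. Suppose that, w.p.1, $\zeta_i=o(\sqrt i/\log i)$ and $i^{-1}\sum_{k\le i}Z_kZ_k^T\to\Sigma$, where $\Sigma>0$ is nonrandom. Then $\sqrt i\,\tilde\Theta_i$ converges in distribution to $N(0,\alpha^{-2}E\{\psi^2(\xi_1)\}\Sigma^{-1})$.*

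The proof is in Appendix B. The condition on $\phi$ holds for Huber's function when the noise has a bounded density and $\alpha=E\,\psi'(\xi_1)>0$, which is the value proposed in [2].

## 6 Examples

The excitation condition in (12) can be verified for the system (1) under very heavy tails.

**Theorem 3** *Let all zeros of $z^n+a_1z^{n-1}+\dots+a_n$ lie in $|z|\le1$. Let the noise be i.i.d., symmetric and nondegenerate. If $m\ge1$, let the input be i.i.d., nondegenerate and independent of the noise. Apply (5)-(9) with $p=3/4$ and an odd, bounded, Lipschitz $\psi$. Then the following hold w.p.1.*

- *(a) If $\log^+|\xi_1|$ and $\log^+|u_1|$ are integrable, then $\hat\Theta_i\to\Theta$.*
- *(b) If $\xi_1$ and $u_1$ have a moment of some positive order, then $\|\tilde\Theta_i\|=O((\log i/i)^{1/2})$.*
- *(c) If $m=0$ and $t^\beta\Pr\{|\xi_1|\ge t\}$ stays between two positive constants for $t\ge1$, with $0<\beta<2$, then $\|\tilde\Theta_i\|=O((\log i/i)^{1/\beta})$.*

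The proof is in Appendix C. For such systems, part (b) covers normal noise with the Laplace, Cauchy and wide normal contaminations simulated in [2]. The rate in (c) is within a logarithmic factor of the rate $i^{-1/\beta}$ of off-line M-estimates for stationary autoregressions [15]. For the Cauchy autoregression of Proposition 1(b), on which (3) can fail to converge, the error is $O(\log i/i)$ from every initial value.

## 7 Conclusion

A pilot recursion with signed information updates makes the robust Newton-Raphson scheme strongly consistent with bounded, odd, Lipschitz influence functions. Under B1 and B2, the only requirement on the predictable regressors is that their truncated excitation dominate the logarithm of their energy. The results are asymptotic. The constants $\kappa$ and $\eta$ were chosen to simplify the proof and may cause long transients, and no simulations are reported. Moving average noise is not treated.

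## Appendix

## A Proof of the Convergence Theorem 1

Write $E_{i-1}$ for the conditional expectation given $F_{i-1}$. The variables $\rho_i,\sigma_i,g_i,T_i,\omega_i$ are predictable, and $\sigma_i\ge\rho_i\ge1$. Put

$$V_i=(x_i-\Theta)^TP_i^{-1}(x_i-\Theta),\qquad s_i=z_i^T(x_{i-1}-\Theta).$$

Then $\nu_i/\sigma_i=\xi_i/\sigma_i-s_i$, and the Cauchy-Schwarz inequality gives $s_i^2\le g_iV_{i-1}$.

**Step 1. The pairing inequality.** Let $Q_i=P_{i-1}^{-1}+w_iz_iz_i^T$. Since $Q_i^{-1}z_i=P_{i-1}z_i/(1+w_ig_i)$, the update (7) reads $x_i=x_{i-1}+Q_i^{-1}z_i\chi_i$. Expanding the quadratic form gives

$$V_i=(1-\kappa g_i)(V_{i-1}+\Delta_i),\qquad \Delta_i=w_is_i^2+2s_i\chi_i+\frac{g_i\chi_i^2}{1+w_ig_i}. \tag{14}$$

For real $a$ and $s$, put $f(a,s)=w(a-s)s^2+2s\chi(a-s)$. As $w$ is even and $\chi$ is odd,

$$f(a,s)+f(-a,s)=[w(a-s)+w(a+s)]s^2-2s[\chi(a+s)-\chi(a-s)].$$

If both $a-s$ and $a+s$ lie in $[-1,1]$, this equals $2s^2-4s^2$. Otherwise the first bracket is nonpositive, while $s[\chi(a+s)-\chi(a-s)]\ge0$ because $\chi$ is nondecreasing. In all cases,

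$$f(a,s)+f(-a,s)\le0. \tag{15}$$

Since $s_i$ and $\sigma_i$ are predictable, B1 yields

$$E_{i-1}\{w_is_i^2+2s_i\chi_i\}\le0. \tag{16}$$

Also, $|\Delta_i|\le s_i^2+2|s_i|+2g_i$, so that $\Delta_i^2\le3s_i^4+12s_i^2+12g_i^2$. Consequently,

$$E_{i-1}\Delta_i\le2g_i,\qquad \Delta_i^2\le g_i(3\eta V_{i-1}^2+12V_{i-1}+12). \tag{17}$$

By induction each $V_i$ is a bounded random variable, so the expectations in Steps 1 to 3 exist.

**Step 2. The prediction errors are controlled by $T_i$.** From (14), (17) and $(1-\kappa g_i)^2\le1-\kappa g_i$,

$$E_{i-1}V_i^2\le V_{i-1}^2-g_i\big[(\kappa-3\eta)V_{i-1}^2-16V_{i-1}-12\big].$$

We have $3\eta\le\kappa/4$ and $16V\le\kappa V^2/4+256/\kappa$. Put $C_1=12+256/\kappa$ and divide by the predictable variable $T_i^2\ge T_{i-1}^2$. This gives

$$E_{i-1}\frac{V_i^2}{T_i^2}\le\frac{V_{i-1}^2}{T_{i-1}^2}+C_1\frac{g_i}{T_i^2}-\frac{\kappa}{2}\,\frac{g_iV_{i-1}^2}{T_i^2}.$$

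Now

$$\sum_i g_i/T_i^2\le\sum_i(1/T_{i-1}-1/T_i)\le1, \tag{18}$$

so Lemma 1 shows that $\sum g_iV_{i-1}^2/T_i^2<\infty$ w.p.1.

The martingale differences $e_k=V_k-E_{k-1}V_k$ satisfy $E_{k-1}e_k^2\le E_{k-1}\Delta_k^2$. By (17), this is at most a constant times $g_k(1+V_{k-1}^2)$, so Lemma 2 applies to them. From (14) and (17),

$$V_k\le V_{k-1}-\kappa g_kV_{k-1}+2g_k+e_k.$$

Summing, and using $V_i\ge0$ and $s_k^2\le g_kV_{k-1}$, we get

$$\kappa\sum_{k\le i}s_k^2\le V_0+2T_i+\sum_{k\le i}e_k.$$

Therefore, w.p.1,

$$\sum_{k\le i}s_k^2=O(T_i),\qquad\text{and}\qquad \limsup_i\frac1{T_i}\sum_{k\le i}s_k^2\le\frac2\kappa\ \text{ on }\{T_i\to\infty\}. \tag{19}$$

Condition B2 has not been used so far. Thus (19) holds whether or not $\rho_i$ matches the scale of the noise.

**Step 3. The scale $\rho_i$ is bounded.** Consider the event $\{\rho_i\to\infty\}$. On it, (5) gives $\sup_iT_i/L_i=\infty$, and hence $T_i\to\infty$.

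Suppose that $\rho_k\ge2H$. If $|s_k|\le1/2$, then $|\xi_k|\le H$ implies $w_k=1$, so B2 gives $E_{k-1}w_k\ge\mu$. If $|s_k|>1/2$, then $E_{k-1}w_k\ge-1\ge\mu-8s_k^2$. On the event considered, we thus have

$$g_kE_{k-1}w_k\ge\mu g_k-8\eta s_k^2$$

for all large $k$. The martingale differences $g_k(w_k-E_{k-1}w_k)$ have conditional variances at most $g_k$. By (18) and Lemma 2, their partial sums are $o(T_i)$. With (19), this gives

$$\liminf_i\frac1{T_i}\sum_{k\le i}w_kg_k\ge\mu-\frac{16\eta}{\kappa}=\frac{3\mu}{4}. \tag{20}$$

Take determinants in (7), and use $\log(1+t)\ge t-t^2$ for $|t|\le1/2$:

$$\begin{aligned}\log\det P_k^{-1}-\log\det P_{k-1}^{-1}&=\log(1+w_kg_k)+d\log(1-\kappa g_k)\\&\ge w_kg_k-(\eta+2d\kappa)g_k\ \ge\ w_kg_k-\tfrac{\mu}{2}g_k.\end{aligned}$$

By (20), $\liminf_iT_i^{-1}\log\det P_i^{-1}\ge\mu/4$.

On the other hand, (7) and $\sigma_k\ge1$ give $P_k^{-1}\le P_{k-1}^{-1}+Z_kZ_k^T$. Hence $\log\det P_i^{-1}\le dL_i+O(1)$. It follows that $T_i=O(L_i)$, which contradicts $\sup_iT_i/L_i=\infty$. The event considered therefore has probability zero.

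Thus $\rho_\infty=\lim\rho_i$ is finite w.p.1, and (5) gives $T_i\le\rho_\infty L_i$. Put $h_k=Z_k^T(x_{k-1}-\Theta)=\sigma_ks_k$. Then $\omega_kh_k^2=\rho_k^2s_k^2$ and $1-\omega_k=g_k/\eta$. By (19), w.p.1,

$$\sum_{k\le i}\omega_kh_k^2=O(L_i),\qquad \sum_{k\le i}(1-\omega_k)=O(L_i). \tag{21}$$

**Step 4. The second stage.** Subtract $\Theta$ from (9), multiply by $\Gamma_i^{-1}$, use (8), and sum over the steps:

$$\Gamma_i^{-1}\tilde\Theta_i=\Gamma_0^{-1}\tilde\Theta_0+\sum_{k\le i}\omega_kZ_k[\psi(\xi_k-h_k)+\alpha h_k]. \tag{22}$$

Let $\ell$ be the Lipschitz constant of $\psi$. The bracket equals $\psi(\xi_k)+c_k$, where $|c_k|\le(\alpha+\ell)|h_k|$. With $X_k=\sqrt{\alpha\omega_k}\,Z_k$, we have $\Gamma_i^{-1}=\Gamma_0^{-1}+\sum_{k\le i}X_kX_k^T$ and

$$\Gamma_i^{-1/2}\tilde\Theta_i=\Gamma_i^{1/2}\Gamma_0^{-1}\tilde\Theta_0+\Gamma_i^{1/2}\sum_{k\le i}X_k\sqrt{\frac{\omega_k}{\alpha}}\,\psi(\xi_k)+\Gamma_i^{1/2}\sum_{k\le i}X_k\sqrt{\frac{\omega_k}{\alpha}}\,c_k.$$

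The first term is bounded, since $\Gamma_i\le\Gamma_0$. By B1 and B3, $E_{k-1}\psi(\xi_k)=0$, and Lemma 3 shows that the second term has squared norm $O(L_i)$. The matrix $\Gamma_i^{1/2}[X_1\cdots X_i]$ has norm at most one. The third term therefore has squared norm at most $\alpha^{-1}\sum_{k\le i}\omega_kc_k^2$, which is $O(L_i)$ by (21). Hence

$$\alpha\sum_{k\le i}\omega_k(Z_k^T\tilde\Theta_i)^2\le\tilde\Theta_i^T\Gamma_i^{-1}\tilde\Theta_i=O(L_i). \tag{23}$$

For every real $t$, $\min\{1,t^2\}\le\omega_kt^2+(1-\omega_k)$. Relations (21) and (23) now give (10) and (11).

**Step 5. The rates.** Let the left side of (10) be at most $KL_i$, with $K$ finite w.p.1. That side is at least $\Lambda_i\min\{1,\|\tilde\Theta_i\|^2\}$, which proves (12). It is also at least

$$\frac{\lambda_i\|\tilde\Theta_i\|^2}{\max\{1,\zeta_i^2\|\tilde\Theta_i\|^2\}}.$$

If $\zeta_i\|\tilde\Theta_i\|>1$, this forces $\lambda_i\le K\zeta_i^2L_i$, which is false for large $i$ on the event in (13). So eventually $\lambda_i\|\tilde\Theta_i\|^2\le KL_i$ on that event. This proves the theorem. ∎

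*Proof of Remark 2.* With $\psi=0$, symmetry is used only to obtain (16). The hypothesis of the remark, with $t=\sigma_is_i$ and $\sigma_i\ge1$, gives

$$E_{i-1}\{2s_i\chi_i\}\le-2c\min\{s_i^2,|s_i|\}.$$

As $w_i\le c$, this proves (16) for $|s_i|\le1$. The hypothesis also makes zero a conditional median. For $|s_i|>1$, the event $|\nu_i|\le\sigma_i$ confines $\xi_i$ to $(0,\infty)$ or to $(-\infty,0)$, according to the sign of $s_i$. Hence $E_{i-1}w_i\le0$, and (16) holds again. The rest of the proof uses only $|w_i|\le1$, $|\chi_i|\le1$, and the bound $E_{i-1}w_i\ge\mu$ for $\rho_i\ge2H$ and $|s_i|\le1/2$. All three remain true. ∎

## B Proof of Theorem 2

Although B2 may fail if $p=1$ and the noise is unbounded, (21) still holds. Indeed, choose $H$ with $\Pr\{|\xi_1|\le H\}\ge p-\mu/16$. Step 3 of Appendix A then goes through with $7\mu/8$ in place of $\mu$ in the lower bound for $E_{k-1}w_k$, and with $\mu/8$ in place of $\mu/4$ in the determinant bound.

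Here $L_i=O(\log i)$. By (21), $\sum_{k\le i}(1-\omega_k)\|Z_k\|^2=O(\zeta_i^2L_i)=o(i)$, so $\Gamma_i^{-1}/i\to\alpha\Sigma$. The $k$-th summand in (22) equals

$$\begin{aligned}&Z_k\psi(\xi_k)-(1-\omega_k)Z_k\psi(\xi_k)+\omega_kZ_k[\alpha h_k-\phi(h_k)]\\&\quad+\omega_kZ_k[\psi(\xi_k-h_k)-\psi(\xi_k)+\phi(h_k)].\end{aligned}$$

By (21), the second and third terms sum to $O(\zeta_iL_i)=o(\sqrt i)$.

The last bracket has conditional mean zero, because $\phi$ is odd, and its modulus is at most $2\ell|h_k|$. The conditional variances of the fourth terms therefore sum to $O(\zeta_i^2L_i)=o(i)$. Stop this sum before it exceeds $\varepsilon i$, apply Chebyshev's inequality, and let $\varepsilon\to0$. This shows that the fourth terms contribute $o(\sqrt i)$ in probability.

Finally, the martingale central limit theorem [14, Corollary 3.1] applies to $i^{-1/2}Z_k\psi(\xi_k)1\{\|Z_k\|\le\sqrt i\}$, $k\le i$. The truncation is eventually inactive and the conditional Lindeberg condition holds, since $\psi$ is bounded and $\zeta_i=o(\sqrt i)$. The limiting covariance is $E\{\psi^2(\xi_1)\}\Sigma$. Multiplication by $i\Gamma_i\to(\alpha\Sigma)^{-1}$ completes the proof. ∎

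## C Proof of Theorem 3

Let $F_k$ be generated by the noise and input up to time $k$. Theorem 1 applies. The impulse responses of (1) grow at most polynomially, so

$$L_i=O\Big(\log i+\max_{k\le i}\log^+(|\xi_k|+|u_k|)\Big).$$

By the Borel-Cantelli lemma, $L_i=o(i)$ in case (a), and $L_i=O(\log i)$ in cases (b) and (c).

Let $l=\max\{n,m\}$. For a unit vector $v$ and $k\ge0$,

$$v^TZ_{k+l+1}=Y+\sum_{j=1}^l(c_j\xi_{k+j}+c_j'u_{k+j}),$$

where $Y$ is $F_k$-measurable and $(c,c')$ is a linear function of $v$ that does not depend on $k$. This function is injective. Indeed, $y_j$ equals $\xi_j$ plus a combination of earlier variables, so $c=0$ forces the first $n$ coordinates of $v$ to vanish in turn. Then $c'=0$ forces the others to vanish. Hence some coefficient has modulus at least $c_*>0$, uniformly in $v$.

A nondegenerate variable $U$ satisfies $\inf_a\Pr\{|U+a|\ge t\}>0$ for some $t>0$. A symmetric one satisfies $\Pr\{|U+a|\ge t\}\ge\frac12\Pr\{|U|\ge t\}$ for all $a$ and $t>0$. Conditioning on all variables except the one with the largest coefficient gives

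$$\Pr\{|v^TZ_{k+l+1}|\ge t\,|\,F_k\}\ge G(t) \tag{24}$$

for all $k$ and all unit $v$, where $G(t_1)>0$ for some $t_1>0$. In case (c), one can take $G(t)=C_2t^{-\beta}$ for $t\ge t_1$, with $C_2>0$.

Let $\tau_i$ be a deterministic sequence and put $M_i=\lfloor(i-1)/l\rfloor G(\tau_i)$. Suppose that $\tau_i\ge t_1$ and $M_i\ge32\log i$ for large $i$. Apply (24) at the times $l+1,2l+1,\dots$. For fixed $v$, the number of $k\le i$ with $|v^TZ_k|\ge\tau_i$ stochastically dominates a binomial variable with mean $M_i$. By Chernoff's bound, it is below $M_i/2$ with probability at most $e^{-M_i/8}$.

The unit sphere has a net of mesh $e^{-M_i/(16d)}$ with at most $3^de^{M_i/16}$ points. The probability that the count is below $M_i/2$ at some net point is therefore at most $3^di^{-2}$. W.p.1 this happens only finitely often.

If $L_i\le M_i/(16d)$, then $\|Z_k\|\le e^{M_i/(32d)}$ for $k\le i$. Replacing $v$ by the nearest net point then changes $v^TZ_k$ by at most $e^{-M_i/(32d)}$, which is below $\tau_i/2$ for large $i$. So every unit vector $v$ satisfies $|v^TZ_k|\ge\tau_i/2$ for at least $M_i/2$ indices $k\le i$. Take $v$ in the direction of $\tilde\Theta_i$ and use (10). For all large $i$ with $L_i\le M_i/(16d)$, we obtain

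$$M_i\min\{1,\tau_i^2\|\tilde\Theta_i\|^2/4\}\le2KL_i, \tag{25}$$

where $K$ is the constant of Step 5 in Appendix A.

For (a) and (b), take $\tau_i=t_1$. Then $M_i$ is of order $i$, and (25) gives $\|\tilde\Theta_i\|^2=O(L_i/i)$.

For (c), take $\tau_i=(i/(J\log i))^{1/\beta}$, so that $M_i\sim(C_2J/l)\log i$. Outside one null set, the preceding argument holds for all large integers $J$ simultaneously. On each remaining path, choose $J$ so that $M_i>(16d+2K)L_i$ for large $i$. The minimum in (25) is then less than one, and hence $\|\tilde\Theta_i\|\le2/\tau_i$. ∎
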